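# A Short Proof of the Lower Bound for Learning LQG Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tsiamis, Matni, Morari, and Lygeros proved that learning a Linear Quadratic Gaussian (LQG) controller from $N$ offline trajectories incurs a local minimax excess cost of at least $\operatorname{Tr}(H\,\mathsf{FI}^{-1})/(4N)$. Here $H$ is the Hessian of the cost and $\mathsf{FI}$ is the Fisher information of one trajectory. We give a short, self-contained proof. Its main step is a deterministic inequality: every linear controller determines an estimate of the unknown parameter, and the excess cost of the controller bounds the error of that estimate. The ordinary van Trees inequality then finishes the argument. The proof treats causal and strictly causal controllers together, needs no stability assumption on the learned controller, and improves the constant $1/4$ to any constant below $1/2$.

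## I. Introduction

Lee et al. [1] quantify how much data is needed to learn a controller for a partially observed linear system. Their bound rests on the van Trees inequality, which limits the squared error of an estimator in a fixed norm. The difficulty is that the excess LQG cost is not an error of this kind. It is measured in a closed loop that depends on both the unknown plant and the learned controller.

The proof in [1] controls this dependence with a uniform closed-loop $\mathcal H_\infty$ bound, a series of perturbation estimates, and an event on which the learned controller is nearly optimal. It then applies a van Trees inequality restricted to that event. We instead remove the dependence algebraically, before the data enter the argument.

### A. Contributions

- We convert any linear controller into a parameter estimate (Lemma IV.2). The construction takes the Youla parameter $S$ of the controller at the nominal plant, replaces it by $S/(1+|S|)$ at each frequency, and fits the result by least squares.
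- We deduce the main theorem of [1] from this lemma and two standard ones, which we also prove. These three lemmas replace the eleven used in [1]. There is no robust stability argument, no comparison of closed-loop responses, and no data-dependent event.
- The same argument gives a stronger statement. It covers all proper rational controllers, its burn-in does not depend on the policy class, and its constant can be taken arbitrarily close to $1/2$.

### B. Related Work

*a) Lower bounds for learning to control.* The problem and the form of the bound are due to [1], which is the only earlier proof that we know of. The fully observed case is treated in [2], also by a van Trees inequality restricted to an event. Regret lower bounds for adaptive LQG control appear in [3], [4]. The rate bounds of [4] use the same two filter residuals as we do, within a two-point argument. Global bounds for finite-dimensional decisions are developed in [5].

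*b) Reductions from control to estimation.* The strategy of reducing a decision problem to estimation in the Hessian norm comes from Wagenmaker, Simchowitz, and Jamieson [6, Lemma 8.1], who treat finite-dimensional decisions under smoothness assumptions. Our contribution is an elementary way to carry it out for dynamic controllers of arbitrary order. The starting point, identity (10), is a form of the linear fractional relation used in [1] to show that the Youla parameter is Lipschitz. Our normalization is similar in spirit to the chordal distance behind the $\nu$-gap metric [7].

*c) Classical tools.* The filter $W_\theta$ below is a rescaled observer-based doubly coprime factorization [8], [9]. Lemma IV.1 is the usual completion of squares [10], in the form given in [1], extended to controllers that need not stabilize. Lemma IV.3, its proof, and its prior are standard [11], [12].

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, so that $|XY|\le |X||Y|$. We set $|x|_M^2=x^\top Mx$. The Euclidean ball is $\mathcal B(\theta,\varepsilon)$. For a proper real rational matrix $X(z)=\sum_{k\ge0}X_kz^{-k}$, and for a matrix function $Y$ on the unit circle,

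$$
\|X\|_{\mathcal H_2}^2=\sum_{k\ge 0}|X_k|^2\in[0,\infty],\qquad 
\|Y\|_{\mathcal L_2}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|Y(e^{j\omega})|^2\,d\omega .
$$

The quantity $\|X\|_{\mathcal H_2}$ is finite exactly when $X$ is stable, and it then equals $\|X\|_{\mathcal L_2}$. We regard $\mathcal L_2$ as a real Hilbert space.

## II. Problem Formulation

We use the setting of [1]. The system

$$
x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad y_t=C(\theta)x_t+v_t \tag{1}
$$

depends on an unknown parameter $\theta\in\mathbb R^d$. The initial state and the noises $w_t\sim\mathcal N(0,\Sigma_w(\theta))$ and $v_t\sim\mathcal N(0,\Sigma_v(\theta))$ are all independent. The system matrices and covariances are analytic in $\theta$. We omit the argument $\theta$ when no confusion can arise.

### A. Objective

A *controller* is a real rational transfer matrix $K$ from $y$ to $u$, started at rest. It is proper in the *causal* setting and strictly proper in the *strictly causal* setting. Fix either setting. For weights $Q\succeq0$ and $R\succ0$, the cost is

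$$
J(K,\theta)=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\mathbf E_\theta^K\big[|x_t|_Q^2+|u_t|_R^2\big]\in[0,\infty].
$$

The excess cost is $\ell(K,\theta)=J(K,\theta)-J(K_\theta,\theta)$, where $K_\theta$ is the optimal LQG controller.

The dataset $\mathcal D$ consists of $N$ independent input-output trajectories of length $T$. They are generated by an exploration policy $\pi_{\exp}$, which may be nonlinear, history dependent, and randomized. An algorithm $\mathcal A$ is a measurable map from datasets to controllers. Its worst-case excess cost near a nominal instance $\theta^\star$ is

$$
\mathcal M(\theta^\star,\varepsilon,\mathcal A)=\sup_{\theta\in\mathcal B(\theta^\star,\varepsilon)}\mathbf E_\theta\,\ell(\mathcal A(\mathcal D),\theta).
$$

### B. Assumptions

Throughout, every instance in $\mathcal B(\theta^\star,\varepsilon)$ is assumed to satisfy the following:

- $\Sigma_v\succ0$;
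- $(A,B)$ and $(A,\Sigma_w^{1/2})$ are stabilizable;
- $(A,C)$ and $(A,Q^{1/2})$ are detectable.

These conditions are open, so they also hold on a neighborhood of $\theta^\star$ that does not depend on $\varepsilon$.

Assumption 1 of [1] further confines the algorithm to a class of controllers whose nominal closed loops are uniformly bounded in $\mathcal H_\infty$. We do not need it.

### C. Review of LQG optimal control

We use two textbook facts [9], [10], [13].

**(F1) Riccati equations.** Define

$$
\Psi=B^\top PB+R,\quad F=-\Psi^{-1}B^\top PA,\quad 
\Sigma_e=C\Sigma C^\top+\Sigma_v,\quad L=A\Sigma C^\top\Sigma_e^{-1}.
$$

The equations

$$
P=A^\top PA-F^\top\Psi F+Q,\qquad \Sigma=A\Sigma A^\top-L\Sigma_eL^\top+\Sigma_w
$$

have unique symmetric solutions for which $A+BF$ and $A-LC$ are stable. Both solutions are positive semidefinite.

As in [1], we take $x_0\sim\mathcal N(0,\Sigma)$. Put $\bar L=\Sigma C^\top\Sigma_e^{-1}$ in the causal setting and $\bar L=0$ in the strictly causal setting. The Kalman predictor, the innovation $e_t$, and the control residual $r_t$ are given by $\hat x_0=0$ and

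$$
\hat x_{t+1}=A\hat x_t+Bu_t+Le_t,\qquad e_t=y_t-C\hat x_t,\qquad r_t=u_t-F(\hat x_t+\bar Le_t). \tag{2}
$$

The LQG controller $K_\theta$ is the controller that makes $r_t=0$ for all $t$.

**(F2) Kalman filter.** Suppose that each $u_t$ is a function of $y_{0:t}$ and an independent random seed. Then $e_t\sim\mathcal N(0,\Sigma_e)$ is independent of $y_{0:t-1}$ and the seed. Moreover, $\hat x_t+\bar Le_t$ is the conditional mean of $x_t$ given the seed and the available measurements. These are $y_{0:t}$ in the causal setting and $y_{0:t-1}$ in the strictly causal setting. The error covariance is $\Sigma-\bar LC\Sigma$.

## III. Fundamental Limits

Two matrices enter the bound.

*a) The Fisher information.* Run the filter (2) with parameter $\theta$ on one recorded trajectory, and let

$$
l_t(\theta)=\tfrac12|e_t(\theta)|^2_{\Sigma_e(\theta)^{-1}}+\tfrac12\log\det\big(2\pi\Sigma_e(\theta)\big),\qquad 
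\mathsf{FI}(\theta)=\mathbf E_\theta\Big[\nabla^2_\theta\sum_{t=0}^{T-1}l_t(\theta)\Big]. \tag{3}
$$

This is the matrix denoted $\mathsf{FI}^{\pi_{\exp}}(\theta)$ in [1].

*b) The Hessian.* The sensitivity of the cost to the model used for design is

$$
H(\theta)=\nabla^2_{\tilde\theta}J(K_{\tilde\theta},\theta)\big|_{\tilde\theta=\theta}.
$$

**Theorem III.1 (Excess Cost Lower Bound).** *Suppose that $\mathsf{FI}$ is finite near $\theta^\star$ and continuous at $\theta^\star$, with $\mathsf{FI}(\theta^\star)\succ0$. Fix $\eta\in(0,1)$ and set*

$$
c_2=\frac{\pi^2d}{\eta\,\lambda_{\min}(\mathsf{FI}(\theta^\star))}.
$$

*There is a constant $c_1=c_1(\theta^\star,\pi_{\exp},T,\eta)$, independent of $\varepsilon$, such that for every algorithm $\mathcal A$ and every $N\ge\max\{c_1,c_2\varepsilon^{-2}\}$,*

$$
\mathcal M(\theta^\star,\varepsilon,\mathcal A)\ \ge\ \frac{1-\eta}{2}\cdot\frac{\operatorname{Tr}\big(H(\theta^\star)\,\mathsf{FI}(\theta^\star)^{-1}\big)}{N}. \tag{4}
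$$

Taking $\eta=1/2$ gives Theorem III.1 of [1], with the same form of burn-in. Indeed, the Lipschitz hypothesis of [1] implies continuity, and (4) applies in particular to algorithms with values in a restricted class.

**Remark III.1 (The policy class).** The burn-in in [1] depends on a number $\alpha$ that measures the size of the policy class. Ours does not. One could also define the benchmark $K_\theta$ as the best controller in that class. The two benchmarks agree near $\theta^\star$ when the class contains the nearby LQG controllers, as it does in the proof in [1]. Our proof uses only instances within $\sqrt{c_2/N}$ of $\theta^\star$, so it covers this definition too, once $c_1$ is enlarged depending on $\alpha$.

**Remark III.2 (The constant).** Letting $N\to\infty$ and then $\eta\to0$ gives

$$
\liminf_{N\to\infty}\ N\inf_{\mathcal A}\mathcal M(\theta^\star,\varepsilon,\mathcal A)\ \ge\ \tfrac12\operatorname{Tr}\big(H(\theta^\star)\mathsf{FI}(\theta^\star)^{-1}\big).
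$$

The right side is the value found in the asymptotic calculation for certainty equivalence in [1, Remark III.2]. We do not prove an upper bound here.

## IV. Proof of Lower Bound

We first write the excess cost as the squared norm of a Youla parameter (Sections IV-A and IV-B). Section IV-C contains the new step, which turns a controller into an estimator. Section IV-D combines it with the van Trees inequality, whose proof is recalled in Section IV-E.

### A. Review of Youla parameterization

Let $W_\theta$ be the transfer matrix of (2) from $(y,u)$ to the scaled signals

$$
(\bar e,\bar r)=(\Sigma_e^{-1/2}e,\ \Psi^{1/2}r).
$$

Its state matrix is $A-LC$. Solving (2) for $(y,u)$ in terms of $(e,r)$ gives a realization of $W_\theta^{-1}$ with state matrix $A+BF$. Hence $W_\theta$ and $W_\theta^{-1}$ are both proper and stable.

These realizations depend smoothly on $\theta$. To see this, note that the Riccati equation for $P$ has linearization $Z\mapsto Z-(A+BF)^\top Z(A+BF)$, which is invertible because $A+BF$ is stable. The implicit function theorem gives a smooth local solution. It remains stabilizing by continuity, so it equals $P(\theta)$. The same argument applies to $\Sigma(\theta)$.

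For any controller $K$, define

$$
\begin{bmatrix}X\\Y\end{bmatrix}=W_\theta\begin{bmatrix}I\\K\end{bmatrix},\qquad \mathcal Q_\theta^K=YX^{-1}.
$$

Since $X(\infty)=\Sigma_e^{-1/2}$ is invertible, $\mathcal Q_\theta^K$ is a well-defined proper rational matrix, whether or not $K$ is stabilizing. We call it the Youla parameter of $K$ at $\theta$. It is the map from $\bar e$ to $\bar r$ when $u=Ky$, so $\mathcal Q_\theta^{K_\theta}=0$. By construction,

$$
W_\theta\begin{bmatrix}I\\K\end{bmatrix}X^{-1}=\begin{bmatrix}I\\ \mathcal Q_\theta^K\end{bmatrix},\qquad 
\begin{bmatrix}-\mathcal Q_\theta^K& I\end{bmatrix}W_\theta\begin{bmatrix}I\\K\end{bmatrix}=0. \tag{5}
$$

### B. Performance Difference Lemma

**Lemma IV.1.** *Every controller $K$ satisfies $\ell(K,\theta)=\|\mathcal Q_\theta^K\|_{\mathcal H_2}^2$, where both sides may be infinite.*

*Proof.* Write $\mathcal Q=\mathcal Q_\theta^K$, $\ g_t=\mathbf E[|x_t|_Q^2+|u_t|_R^2]$, and $b_t=\mathbf E|x_t|_P^2$. The Riccati equation gives

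$$
|x|_Q^2+|u|_R^2+|Ax+Bu|_P^2-|x|_P^2=|u-Fx|_\Psi^2 .
$$

We have $u_t-Fx_t=r_t-F(x_t-\hat x_t-\bar Le_t)$, and the two terms on the right are orthogonal by (F2). Taking expectations therefore yields

$$
g_t+b_{t+1}-b_t=J_0+\mathbf E|\bar r_t|^2,
$$

where $J_0=\operatorname{Tr}(P\Sigma_w)+\operatorname{Tr}\big(F^\top\Psi F(\Sigma-\bar LC\Sigma)\big)$ does not depend on $K$ or $t$.

Now $\bar r=\mathcal Q\bar e$, and $\bar e$ is white with identity covariance. Thus $\mathbf E|\bar r_t|^2=\sum_{k\le t}|\mathcal Q_k|^2$ increases to $\|\mathcal Q\|_{\mathcal H_2}^2$. Averaging over time gives

$$
\frac1\tau\sum_{t<\tau}g_t+\frac{b_\tau}{\tau}\ \longrightarrow\ J_0+\|\mathcal Q\|_{\mathcal H_2}^2 . \tag{6}
$$

Since $b_\tau\ge0$, it follows that $J(K,\theta)\le J_0+\|\mathcal Q\|^2_{\mathcal H_2}$.

For the reverse inequality we may assume that $J(K,\theta)<\infty$. By detectability, choose $M$ such that $A-MQ^{1/2}$ is stable, and write

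$$
x_{t+1}=(A-MQ^{1/2})x_t+\big(MQ^{1/2}x_t+Bu_t+w_t\big).
$$

The input to this stable system has bounded average power, because the cost is finite and $R\succ0$. So does the state. Hence $b_\tau$ is bounded along a subsequence, and (6) along that subsequence gives $J(K,\theta)\ge J_0+\|\mathcal Q\|^2_{\mathcal H_2}$.

Finally, taking $K=K_\theta$ shows that $J_0=J(K_\theta,\theta)$. ∎

### C. From controllers to parameter estimates

From now on, write $\theta=\theta^\star+h$ and $H=H(\theta^\star)$.

**Lemma IV.2.** *There are constants $\kappa,\rho_0>0$ and a bounded map $K\mapsto\hat h(K)\in\mathbb R^d$, determined by the model, the cost weights, and $\theta^\star$, such that every controller $K$ and every $|h|\le\rho_0$ satisfy*

$$
\tfrac1{\sqrt2}\,|\hat h(K)-h|_H\ \le\ (1+6\kappa|h|)\sqrt{\ell(K,\theta^\star+h)}+5\kappa^2|h|^2. \tag{7}
$$

*Proof.* **Part a): change of coordinates.** Let

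$$
\Delta=W_{\theta^\star}W_{\theta}^{-1}-I=\begin{bmatrix}\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{bmatrix},
$$

partitioned according to $(\bar e,\bar r)$. This matrix does not involve $K$, and it vanishes at $h=0$. By Section IV-A, it is a smooth function of $(h,z^{-1})$ on a neighborhood of the compact set $\{0\}\times\{|z^{-1}|\le1\}$.

Let $Gh$ be the linear term in the expansion of $\Delta_{21}$ at $h=0$. Then $G$ is a linear map from $\mathbb R^d$ to $\mathcal L_2$. By Taylor's theorem, we can choose $\kappa$ and $\rho_0$ such that, for $|h|\le\rho_0$ and $|z|\ge1$,

$$
|\Delta|\le\delta,\qquad |\Delta_{21}-Gh|\le\delta^2,\qquad\text{where }\ \delta=\kappa|h|\le\tfrac14 . \tag{8}
$$

Given $K$, write $S=\mathcal Q^K_{\theta^\star}$ and $\mathcal Q=\mathcal Q^K_\theta$. The matrix $\mathcal Q$ determines the excess cost, while $S$ can be computed without knowing $h$. The first identity in (5) at $\theta$ and the second at $\theta^\star$ give

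$$
\begin{bmatrix}-S&I\end{bmatrix}(I+\Delta)\begin{bmatrix}I\\ \mathcal Q\end{bmatrix}
=\begin{bmatrix}-S&I\end{bmatrix}W_{\theta^\star}\begin{bmatrix}I\\K\end{bmatrix}X^{-1}=0. \tag{9}
$$

In terms of the blocks, this reads

$$
S\,(I+\Delta_{11}+\Delta_{12}\mathcal Q)=\Delta_{21}+(I+\Delta_{22})\mathcal Q. \tag{10}
$$

**Part b): the Hessian.** Take $K=K_\theta$ in (10). Then $\mathcal Q=0$, so $S=\Delta_{21}(I+\Delta_{11})^{-1}$. By (8), this matrix is stable, smooth in $h$, and equal to $Gh+O(|h|^2)$ uniformly on the unit circle. Lemma IV.1 at $\theta^\star$ shows that $\ell(K_{\theta^\star+h},\theta^\star)$ is smooth in $h$ and equals $\|Gh\|_{\mathcal L_2}^2+O(|h|^3)$. Therefore $H\succeq0$ and

$$
\|Gv\|_{\mathcal L_2}^2=\tfrac12|v|_H^2\qquad\text{for all }v\in\mathbb R^d. \tag{11}
$$

**Part c): normalization.** Now let $K$ be arbitrary. The matrix $S$ may be large or unstable. At each point of the unit circle, apart from the finitely many poles, set

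$$
\gamma=\frac1{1+|S|},\qquad \hat S=\gamma S,\qquad\text{so that}\quad \gamma+|\hat S|=1 .
$$

Multiplying (10) by $\gamma$ and rearranging gives

$$
\hat S-\Delta_{21}=\gamma\mathcal Q+(\gamma\Delta_{22}-\hat S\Delta_{12})\mathcal Q-\hat S\Delta_{11}-|\hat S|\,\Delta_{21}.
$$

By (8), we have $|\gamma\Delta_{22}-\hat S\Delta_{12}|\le(\gamma+|\hat S|)\delta=\delta$. Hence

$$
|\hat S-\Delta_{21}|\le(1+\delta)|\mathcal Q|+2\delta|\hat S|
\le(1+\delta)|\mathcal Q|+2\delta|\hat S-\Delta_{21}|+2\delta^2 .
$$

Move the middle term to the left and divide by $1-2\delta\ge\frac12$. This gives

$$
|\hat S-\Delta_{21}|\le(1+6\delta)|\mathcal Q|+4\delta^2 .
$$

Replace $\Delta_{21}$ by $Gh$ using (8), take $\mathcal L_2$ norms, and apply Lemma IV.1 at $\theta$:

$$
\|\hat S-Gh\|_{\mathcal L_2}\le(1+6\delta)\sqrt{\ell(K,\theta)}+5\delta^2. \tag{12}
$$

If $\mathcal Q$ is unstable, then $\ell(K,\theta)=\infty$ and (12) holds trivially.

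**Part d): least squares.** Define $\hat h(K)=G^+\hat S$, where $G^+$ is the pseudoinverse of the finite-rank map $G$. This vector does not depend on $h$. It is bounded uniformly in $K$, since $\|\hat S\|_{\mathcal L_2}\le1$. The function $G\hat h(K)$ is the orthogonal projection of $\hat S$ onto the range of $G$, so

$$
\|G(\hat h(K)-h)\|_{\mathcal L_2}\le\|\hat S-Gh\|_{\mathcal L_2}.
$$

Together with (11) and (12), this proves (7). ∎

### D. Proof of Theorem III.1

Let $\Phi=\mathsf{FI}(\theta^\star)$, $\ V=\frac12\operatorname{Tr}(H\Phi^{-1})$, and $\mathcal M=\mathcal M(\theta^\star,\varepsilon,\mathcal A)$. Since $\ell\ge0$, we may assume that $V>0$.

Set $\rho=\sqrt{c_2/N}$. The condition $N\ge c_2\varepsilon^{-2}$ says that $\rho\le\varepsilon$. For $c_1$ large enough, $N\ge c_1$ also ensures that $\rho\le\rho_0$ and that $\mathsf{FI}\preceq(1+\eta^2)\Phi$ on $\mathcal B(\theta^\star,\rho)$.

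Consider the bounded estimator $\hat h=\hat h(\mathcal A(\mathcal D))$. The van Trees inequality (Lemma IV.3) provides a prior on $\{|h|<\rho\}$ under which

$$
\mathbf E\big[(\hat h-h)(\hat h-h)^\top\big]\succeq\Big(N(1+\eta^2)\Phi+\frac{\pi^2d}{\rho^2}I\Big)^{-1}\succeq\frac{\Phi^{-1}}{N(1+\eta+\eta^2)} .
$$

The second step uses $\pi^2d/\rho^2=N\eta\,\lambda_{\min}(\Phi)$.

Under this prior, the mean excess cost is at most $\mathcal M$. Take the trace of the last display against $H/2$, and then apply (7) and Minkowski's inequality:

$$
\sqrt{\frac{V}{N(1+\eta+\eta^2)}}\ \le\ \Big(\tfrac12\mathbf E|\hat h-h|_H^2\Big)^{1/2}\ \le\ (1+6\kappa\rho)\sqrt{\mathcal M}+5\kappa^2\rho^2 .
$$

Substituting the value of $\rho$ gives

$$
\sqrt{N\mathcal M}\ \ge\ \frac{\sqrt{V/(1+\eta+\eta^2)}-5\kappa^2c_2/\sqrt N}{1+6\kappa\sqrt{c_2/N}} .
$$

The right side involves neither $\mathcal A$ nor $\varepsilon$. Its limit as $N\to\infty$ exceeds $\sqrt{(1-\eta)V}$, because $(1-\eta)(1+\eta+\eta^2)=1-\eta^3<1$. Enlarging $c_1$ therefore gives $N\mathcal M\ge(1-\eta)V$, which is (4). ∎

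### E. The van Trees Inequality

**Lemma IV.3.** *Let $0<\rho\le\rho_0$, and suppose that $\mathsf{FI}$ is finite and satisfies $\mathsf{FI}\preceq\bar\Phi$ on $\mathcal B(\theta^\star,\rho)$. There is a prior on $\{|h|<\rho\}$ with the following property. If $h$ is drawn from this prior and $\mathcal D$ is generated by the instance $\theta^\star+h$, then every bounded estimator $\hat h(\mathcal D)$ satisfies*

$$
\mathbf E\big[(\hat h-h)(\hat h-h)^\top\big]\succeq\big(N\bar\Phi+\pi^2d\rho^{-2}I\big)^{-1}.
$$

*Proof.* Let $a=\rho/\sqrt d$, and take the prior density

$$
\lambda(h)=\prod_{i=1}^d\frac1a\cos^2\!\Big(\frac{\pi h_i}{2a}\Big)\quad\text{on }(-a,a)^d .
$$

The coordinates $-(\pi/a)\tan(\pi h_i/(2a))$ of $\nabla\log\lambda$ are independent and centered, with variance $\pi^2/a^2$.

Let $q(h,\mathcal D)$ be the joint density, and put $s=\nabla_h\log q$. Given $h$, the score of the data has mean zero and covariance $N\,\mathsf{FI}(\theta^\star+h)$; see the Appendix. Hence

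$$
0\prec\mathcal I:=\mathbf E[ss^\top]=N\,\mathbf E\,\mathsf{FI}(\theta^\star+h)+\frac{\pi^2}{a^2}I\ \preceq\ N\bar\Phi+\frac{\pi^2d}{\rho^2}I .
$$

For fixed $\mathcal D$, the function $q$ is smooth on the closed cube and vanishes on its boundary. Integration by parts gives

$$
\int(\hat h-h)(\nabla_hq)^\top dh=I\int q\,dh .
$$

Integrating over $\mathcal D$ yields $\mathbf E[(\hat h-h)s^\top]=I$. Fubini's theorem applies because $\hat h-h$ is bounded and $s$ is square integrable. Consequently,

$$
0\preceq\mathbf E\big[(\hat h-h-\mathcal I^{-1}s)(\hat h-h-\mathcal I^{-1}s)^\top\big]=\mathbf E\big[(\hat h-h)(\hat h-h)^\top\big]-\mathcal I^{-1}.
$$

The upper bound on $\mathcal I$ completes the proof. ∎

## V. Conclusion

A controller with small excess cost reveals the unknown parameter in every direction that matters for the cost. This follows from one linear fractional identity, once the Youla parameter is normalized at each frequency. The lower bound of [1] is then a consequence of the classical limit on parameter estimation. It holds for all rational linear controllers and with any constant below $1/2$.

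## References

[1] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[2] B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, "The fundamental limitations of learning linear-quadratic regulators," in *Proc. IEEE Conf. Decision and Control*, 2023. arXiv:2303.15637.

[3] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," *IEEE Trans. Automat. Control*, vol. 70, no. 1, pp. 159–173, 2025.

[4] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

[5] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[6] A. Wagenmaker, M. Simchowitz, and K. Jamieson, "Task-optimal exploration in linear dynamical systems," in *Proc. Int. Conf. Machine Learning*, 2021. arXiv:2102.05214.

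[7] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Automat. Control*, vol. 38, no. 9, pp. 1371–1383, 1993.

[8] C. N. Nett, C. A. Jacobson, and M. J. Balas, "A connection between state-space and doubly coprime fractional representations," *IEEE Trans. Automat. Control*, vol. 29, no. 9, pp. 831–832, 1984.

[9] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[10] T. Söderström, *Discrete-Time Stochastic Systems: Estimation and Control*, 2nd ed. Springer, 2002.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, no. 1–2, pp. 59–79, 1995.

[12] E. Gassiat and G. Stoltz, "The van Trees inequality in the spirit of Hájek and Le Cam," *Statistical Science*, vol. 39, no. 4, pp. 644–653, 2024.

[13] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice Hall, 1979.

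## Appendix: The Information Identity

Lemma IV.3 uses the standard fact, also used in [1], that the score is centered and that its covariance is the expected Hessian (3). We check that this requires no further assumption on the exploration policy.

Write each exploration input as a function of $y_{0:t}$ and a seed $\xi$ whose law does not depend on $\theta$. Include the seeds in the data, which can only enlarge the set of estimators. By (F2), the pair $(\xi,y_{0:T-1})$ has density $\exp(-\sum_tl_t(\theta))$ with respect to the product of the law of $\xi$ and Lebesgue measure. This density is positive and smooth in $\theta$.

Let $\mathcal F_t=\sigma(\xi,y_{0:t-1})$. Given $\mathcal F_t$, the function $e^{-l_t}$ is a nondegenerate Gaussian density in $y_t$. Differentiating $\int e^{-l_t}dy_t=1$ once and twice gives

$$
\mathbf E_\theta[\nabla l_t\mid\mathcal F_t]=0,\qquad 
\mathbf E_\theta[\nabla l_t\nabla l_t^\top\mid\mathcal F_t]=\mathbf E_\theta[\nabla^2l_t\mid\mathcal F_t]. \tag{13}
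$$

To check integrability, fix $v\in\mathbb R^d$ and put $m_t=\sum_{k<t}v^\top(\nabla^2l_k)v$. By (13), $m_t\le\mathbf E_\theta[m_{t+1}\mid\mathcal F_t]$. The variable $m_T$ is integrable because $\mathsf{FI}(\theta)$ is finite. Backward induction then shows that every $m_t$ has an integrable positive part. Forward induction from $m_0=0$ gives $\mathbf E_\theta m_t\ge0$, so every $m_t$ is integrable.

By (13), the vectors $\nabla l_t$ are therefore square-integrable martingale differences. Their sum has mean zero and covariance $\sum_t\mathbf E_\theta\nabla^2l_t=\mathsf{FI}(\theta)$. For $N$ independent trajectories, the covariance is $N\,\mathsf{FI}(\theta)$.
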